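# The Worst-Case Convergence Rate of Data Augmentation for Mixture Weights

Claude

*Autonomous unpublished manuscript*

SUMMARY

Diebolt and Robert proved that data augmentation for a finite mixture is uniformly geometrically ergodic, at an unspecified rate. We determine the worst-case order of this rate for a mixture of a fixed number $k$ of known densities, with any Dirichlet prior $\mathscr D(\alpha_1,\ldots,\alpha_k)$ on the weights. Let $B$ be the sum of the $k-1$ largest of the numbers $(1-\alpha_j)_+$. Up to constants depending only on the prior, the largest relaxation time over all components and all samples of size $n$ is $n$ if $B<1$, $n\log n/\log\log n$ if $B=1$, and $n^{(B+1)/2}/(\log n)^B$ if $B>1$. The worst-case mixing time from an arbitrary starting value has the same order, up to a factor of at most $(\log n)^3$. When the components have unknown parameters, independent of the weights *a priori*, the same quantity bounds the factor by which the relaxation time exceeds that of the sampler with the weights integrated out.

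*Keywords*: DATA AUGMENTATION; DIRICHLET PRIOR; DUALITY PRINCIPLE; LOCALIZATION; MIXING TIME; MIXTURE MODELS; SPECTRAL GAP

## 1. INTRODUCTION

### 1.1. *Rates of Convergence for Mixtures*

Consider independent observations $x_1,\ldots,x_n$ from the density $\sum_{j=1}^kp_jf_j$. Data augmentation (Tanner and Wong, 1987) simulates in turn the allocations of the observations to the components and the unknown parameters $\theta$. Theorem 1 of Diebolt and Robert (1994) states that the distribution $\pi^m$ of $\theta$ after $m$ steps satisfies

$$\int|\pi^m(\theta|x)-\pi(\theta|x)|\,\mathrm d\theta\leqslant C\rho^m\tag{1.1}$$

for some $C>0$ and $\rho<1$. Their *duality principle* obtains this from the finiteness of the set of allocations. That set has up to $k^n$ elements, and the argument does not say how $C$ and $\rho$ depend on the sample. In particular, it leaves open whether simulation is any faster than enumeration.

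We settle this question for known components and a Dirichlet prior on the weights, the setting of their first example. There is no assumption on the components or on the data: the model may be misspecified or unidentifiable, and the maximum likelihood estimator may lie on the boundary.

The difficulty comes from Dirichlet parameters smaller than 1. These include the usual choice $\frac12$ and the small values used to empty superfluous components (Rousseau and Mengersen, 2011). With such priors the posterior need not be log-concave, or even unimodal.

### 1.2. *Earlier Bounds*

The closest results concern particular samples or particular regimes. Rosenthal (1993) obtained bounds logarithmic in $n$ for finite sample spaces, under conditions on the data. When the data carry no information, the chain can be diagonalized and needs of the order of $n$ steps (Diaconis *et al.*, 2008; Khare and Zhou, 2009). The diffusion limit of Ascolani *et al.* (2025) for the single-site sampler in this case gives the same time scale, counted in sweeps. Kamatani (2011) found time scales between $\sqrt n$ and $n$ for two components, one of which is absent from the data. Jonasson (2026) gave sharp asymptotics for single-site samplers for identifiable multinomial mixtures, with hyperparameters growing linearly in $n$.

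For unknown components, Hobert *et al.* (2011) studied the spectrum of the chain, and Tosh and Dasgupta (2014) exhibited samples on which a collapsed sampler is exponentially slow. Mou *et al.* (2019) and Kumar *et al.* (2026) proved polynomial bounds for other algorithms, for normal mixtures and under assumptions on how the data are generated.

We know of no published bound for data augmentation that is polynomial in $n$ for all samples and all Dirichlet priors. We give such a bound for known components and fixed $k$, with a matching lower bound on the relaxation time. The two bounds show that the time scale $n$ is the worst case only below an explicit threshold on the prior.

The results are stated in Section 2. Section 3 reduces the problem to a convex set away from the boundary, Section 4 bounds the spectral gap and Section 5 deals with arbitrary starting values. The slow samples are constructed in Section 6.

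## 2. DATA AUGMENTATION

### 2.1. *The Algorithm*

Let $k\geqslant2$, let $\alpha=(\alpha_1,\ldots,\alpha_k)$ have positive entries with sum $\alpha_0$, and let $p\sim\mathscr D(\alpha)$. Put

$$\ell_i(p)=\sum_{j=1}^kp_jf_j(x_i),\qquad L(p)=\prod_{i=1}^n\ell_i(p).$$

We always assume that $L$ is not identically 0, so that the posterior exists. For an allocation $z\in\{1,\ldots,k\}^n$, let $N_j(z)$ be the number of $i$ with $z_i=j$. Starting from a vector $p^{(0)}$ with positive coordinates, step $m$ is

$$\begin{aligned}&\text{(a) generate }z^{(m)}\text{ from }f(z|p^{(m)})=\prod_{i=1}^n p^{(m)}_{z_i}f_{z_i}(x_i)/\ell_i(p^{(m)}),\\&\text{(b) generate }p^{(m+1)}\sim\mathscr D\{\alpha+N(z^{(m)})\}.\end{aligned}\tag{2.1}$$

Unless otherwise stated, $\mathbf E$ and $\operatorname{var}$ refer to the joint posterior, and allocations of posterior probability 0 are discarded.

The transition operator $P$ of $(z^{(m)})$ is self-adjoint and non-negative. From now on, $\rho$ denotes its second largest eigenvalue, taken as 0 if there is only one allocation, and $(1-\rho)^{-1}$ is the *relaxation time*. The number $\rho$ is the squared maximal correlation between $z$ and $\theta$ (Liu *et al.*, 1994), where $\theta=p$ for the present. Thus

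$$1-\rho=\inf_\phi\frac{\mathbf E[\operatorname{var}\{\phi(z)|\theta\}]}{\operatorname{var}\{\phi(z)\}}=\inf_g\frac{\mathbf E[\operatorname{var}\{g(\theta)|z\}]}{\operatorname{var}\{g(\theta)\}}.\tag{2.2}$$

No smaller rate is possible in inequality (1.1). Indeed, if $\rho>0$ and $\phi$ is a centred eigenfunction for $\rho$, then $\mathbf E[\phi|\theta]$ is a bounded, centred, non-zero eigenfunction of the parameter chain. Testing against it gives

$$\sup_{\theta^{(0)}}\int|\pi^m(\theta|x)-\pi(\theta|x)|\,\mathrm d\theta\geqslant\rho^m.\tag{2.3}$$

### 2.2. *Convergence*

Define

$$\beta_j=(1-\alpha_j)_+,\qquad B=\sum_{j=1}^k\beta_j-\min_j\beta_j,$$

and, for $n\geqslant3$,

$$T_n=\begin{cases}n&\text{if }B<1,\\ n\log n/\log\log n&\text{if }B=1,\\ n^{(B+1)/2}/(\log n)^B&\text{if }B>1.\end{cases}$$

*Theorem 1.* There are constants $c,C>0$, depending only on $k$ and $\alpha$, such that the following statements hold for algorithm (2.1), for all $n\geqslant3$, all known components and all samples.

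(a) The spectral gap satisfies $1-\rho\geqslant c/T_n$.

(b) With $m_0=C\{T_n\log n+n(\log n)^3\}$, for every starting value and every $m\geqslant1$,

$$\int|\pi^m(p|x)-\pi(p|x)|\,\mathrm dp\leqslant2\exp\{-c(m-m_0)/T_n\}.$$

The order $T_n$ cannot be improved for any Dirichlet prior, even if we restrict attention to normal components or to data generated by the model.

*Theorem 2.* There is a constant $C$, depending only on $k$ and $\alpha$, such that, for every $n\geqslant3$, the inequality $1-\rho\leqslant C/T_n$ holds

(a) for some sample, when the components are $\mathscr N(e_j,I_k)$, where $e_1,\ldots,e_k$ is the standard basis of $\mathbb R^k$;

(b) with probability at least $\frac12$ for a sample drawn from the model, for suitable true weights and suitable components on a finite set, the components being allowed to depend on $n$.

The largest relaxation time is therefore of exact order $T_n$. By inequality (2.3), the worst-case number of steps needed to bring the distance in theorem 1(b) below $\frac12$ lies between constant multiples of $T_n$ and $T_n(\log n)^3$.

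#### 2.2.1. *Example 1*

For the symmetric prior with all $\alpha_j=\alpha_1$, the worst-case relaxation time is linear in $n$ if and only if $\alpha_1>(k-2)/(k-1)$. For $\mathscr D(\frac12,\ldots,\frac12)$, its order is $n$ for two components, $n\log n/\log\log n$ for three, and

$$n^{(k+1)/4}/(\log n)^{(k-1)/2}$$

for $k\geqslant4$.

### 2.3. *Extensions*

Suppose now that the components depend on an unknown parameter $\gamma$, so that $\theta=(p,\gamma)$ is generated jointly given $z$. Let $\rho$ be the rate of this sampler. Let $\rho_\gamma$ be the squared maximal correlation between $z$ and $\gamma$. It is the rate of the ideal sampler that alternates between $z|\gamma$ and $\gamma|z$, with the weights integrated out.

*Corollary 1.* Let $p\sim\mathscr D(\alpha)$ be independent *a priori* of $\gamma$, whose prior is arbitrary provided that the posterior exists. Then, with the constant $c$ of theorem 1(a),

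$$c(1-\rho_\gamma)/T_n\leqslant1-\rho\leqslant1-\rho_\gamma.$$

*Proof.* Conditionally on $\gamma$, the pair $(p,z)$ has the posterior distribution of a problem with known components. Since theorem 1(a) is uniform in the components,

$$(c/T_n)\operatorname{var}(\phi|\gamma)\leqslant\mathbf E[\operatorname{var}(\phi|p,\gamma)|\gamma]\leqslant\operatorname{var}(\phi|\gamma).$$

Take expectations and apply equation (2.2). ∎

A superpolynomial relaxation time is thus always due to the dependence between the allocations and the component parameters. Taking $\gamma$ to be degenerate in theorem 2 shows that the factor $T_n$ is optimal.

## 3. REGULARIZATION OF THE POSTERIOR DISTRIBUTION

In the proofs, $c$ and $C$ are positive constants that depend only on $k$ and $\alpha$ and may change from line to line. The sign $\asymp$ denotes equality up to such constants.

We may assume that $n$ exceeds any given constant. For bounded $n$, the finitely many densities $\mathscr D(\alpha+N)$ have a pointwise minimum with positive integral. This gives a Doeblin condition that does not involve the data, and hence theorem 1. Theorem 2 is then trivial.

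### 3.1. *A Homogeneous Representation*

Extend $\ell_i$, $L$ and $f(z|\cdot)$ to $u\in(0,\infty)^k$ by the same formulae, and write $|u|=\sum u_j$. Put

$$F(u)=L(u)\mathrm e^{-n|u|},\qquad D(u)=\log\{\sup F/F(u)\},\qquad w(u)=\prod_ju_j^{\alpha_j-1}.$$

The function $D$ is convex and non-negative. It extends to the closed orthant, possibly with infinite values, and it vanishes at a maximizer $p^*$ of $L$ on the simplex. For $p=u/|u|$,

$$D(u)=D(p)+n(|u|-1-\log|u|).\tag{3.1}$$

Let $\mu$ be the probability measure with density proportional to $\mathrm e^{-D}w$. Under $\mu(\mathrm du)f(z|u)$, the pair $(u/|u|,z)$ has the posterior distribution. Given $z$, the $nu_j$ are independent gamma variables with shapes $\alpha_j+N_j$ and scale 1.

For a function $\phi$ of $z$, we use throughout the notation

$$h(u)=\mathbf E[\phi|u],\qquad V(u)=\operatorname{var}(\phi|u),\qquad\mathscr E(\phi)=\int V\,\mathrm d\mu=\mathbf E[\phi(\phi-P\phi)].$$

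Theorem 1(a) says that $\operatorname{var}(\phi)\leqslant CT_n\mathscr E(\phi)$.

### 3.2. *Two Properties of the Likelihood*

The first lemma controls $h$ along segments. Its starting point, which expresses the derivative of a conditional expectation as a covariance, is standard in functional inequalities for mixtures (see Kumar *et al.* (2026) and the references there).

*Lemma 1.* For $u,v\in(0,\infty)^k$ and $0<t<1$, put $u_t=(1-t)u+tv$ and $\delta_j=(v_j-u_j)/u_{t,j}$. Then $\{\mathrm dh(u_t)/\mathrm dt\}^2\leqslant I(t)V(u_t)$, where $I(t)$ satisfies

$$I(t)\leqslant n\max_j\delta_j^2,\tag{3.2}$$

$$I(t)\leqslant\frac{nt(1+|v|)+\{D(u)-D(u_t)\}_+}{t^2(1-t)^2},\tag{3.3}$$

$$I(t)\leqslant2\sum_j\{nu_{t,j}+D(u_t)\}\delta_j^2.\tag{3.4}$$

*Proof.* The derivative is $\operatorname{cov}(\phi,\sum_i\delta_{z_i}|u_t)$, and the $z_i$ are conditionally independent. We may therefore take $I(t)=\sum_i\operatorname{var}(\delta_{z_i}|u_t)$, which gives inequality (3.2).

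Next, $\delta_j=(y_j-t)/\{t(1-t)\}$ with $y_j=tv_j/u_{t,j}\in[0,1]$. With $\Xi=\sum_i\mathbf E[y_{z_i}|u_t]$, it follows that $I(t)\leqslant\Xi/\{t(1-t)\}^2$. By convexity,

$$D(u)-D(u_t)\geqslant-t\frac{\mathrm d}{\mathrm dt}D(u_t)=\frac{\Xi-nt}{1-t}-nt(|v|-|u|).$$

This proves inequality (3.3).

Finally, let $q_{ij}=\Pr(z_i=j|u)$. Doubling $u_j$ multiplies $F(u)$ by $\mathrm e^{-nu_j}\prod_i(1+q_{ij})$, and this factor cannot exceed $\mathrm e^{D(u)}$. Since $\log(1+q)\geqslant q/2$ on $[0,1]$, we have $\sum_iq_{ij}\leqslant2\{nu_j+D(u)\}$. Apply this at $u_t$, and bound each variance in $I(t)$ by a second moment, to obtain inequality (3.4). ∎

The second lemma strengthens the convexity of $D$. It says that a product of $n$ linear forms cannot confine the posterior to a tube much thinner than $n^{-1/2}$.

*Lemma 2.* Let $u,b\in(0,\infty)^k$, $0<s\leqslant\frac12$ and $\eta\in[-\frac12,\frac12]^k$. Let $b^\eta$ have coordinates $b_j(1+\eta_j)$. Then

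$$D\{(1-s)u+sb^\eta\}+D\{(1-s)u+sb^{-\eta}\}\leqslant2(1-s)D(u)+2sD(b)+ns^2.$$

*Proof.* The contributions of the term $n|\cdot|$ to the two sides are equal. Fix $i$, and put $X=\ell_i(u)$ and $Y=\ell_i(b)$. Then $\ell_i(b^{\pm\eta})=(1\pm\xi)Y$ for some $|\xi|\leqslant\frac12$. With $s_\pm=s(1\pm\xi)$, the inequality of arithmetic and geometric means gives

$$(1-s)X+s_\pm Y\geqslant\left\{\frac{(1-s)X}{1-s_\pm}\right\}^{1-s_\pm}Y^{s_\pm}.$$

Since $\log y\leqslant y-1$,

$$\sum_\pm(1-s_\pm)\log\frac{1-s_\pm}{1-s}\leqslant\frac{2s^2\xi^2}{1-s}\leqslant s^2.$$

The product of the two quantities $(1-s)X+s_\pm Y$ is therefore at least $\mathrm e^{-s^2}X^{2-2s}Y^{2s}$. Multiply over $i$ and take logarithms. ∎

### 3.3. *Leaving the Boundary*

Put $\varepsilon=n^{-1/2}$, and let $K$ be the set of points $p$ of the simplex with $D(p)\leqslant\sqrt n$. This is a compact convex neighbourhood of $p^*$ in the simplex. For each $j$ choose a point of $K$ that maximizes $p_j$, and let $b$ be the average of these $k$ points. Then

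$$|b|=1,\qquad D(b)\leqslant\sqrt n,\qquad 0<\max_{p\in K}p_j\leqslant kb_j.\tag{3.5}$$

*Proposition 1.* There is a constant $\Lambda\geqslant1$, depending only on $k$ and $\alpha$, such that, for $0<s\leqslant\varepsilon$ and every $\phi$,

$$\mathbf E[\phi^2]\leqslant C\int_{\Omega_s}h^2\,\mathrm d\mu+C\{ns+(\log n)^2\}\mathscr E(\phi),\tag{3.6}$$

where $\Omega_s=\{u:D(u)\leqslant\Lambda/s,\ u_j\geqslant sb_j/2\text{ for all }j\}$.

*Proof.* We use a path argument in the spirit of Diaconis and Stroock (1991), with random end points. All constants in this proof are independent of $\Lambda$.

Let $G=\{u:\min_j u_j\geqslant1/n\}$. The gamma representation gives $\Pr(G|z)\geqslant c$ for every $z$. Hence

$$c\,\mathbf E[\phi^2]\leqslant\mathbf E[\phi^2\mathbf I_G]\leqslant\int_Gh^2\,\mathrm d\mu+\mathscr E(\phi).\tag{3.7}$$

Let $U\sim\mu$, and let $\eta$ be independent of $U$ and uniform on $[-\frac12,\frac12]^k$. For $0\leqslant t\leqslant s$, put

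$$U_t=(1-t)U+tb^\eta,\qquad\Delta_t=D(U)-D(U_t).$$

Consider the event

$$\mathscr A=\{U\in G,\ D(U_s)\leqslant(1-s)D(U)+2\}.$$

We have $sD(b)\leqslant1$ and $ns^2\leqslant1$. Lemma 2 and the symmetry of $\eta$ thus give $\Pr(\mathscr A|U)\geqslant\frac12$ when $U\in G$. Consequently

$$\int_Gh^2\,\mathrm d\mu\leqslant4\mathbf E[h(U_s)^2\mathbf I_{\mathscr A}]+4\mathbf E[\{h(U_s)-h(U)\}^2\mathbf I_{\mathscr A}].\tag{3.8}$$

Both terms will be bounded by means of the inequality

$$\mathbf E[g(U_t)\mathrm e^{\Delta_t}]\leqslant C\int g\,\mathrm d\mu\qquad(g\geqslant0,\ 0<t\leqslant s).\tag{3.9}$$

To prove it, change variables from $U$ to $y=U_t$ for fixed $\eta$. The Jacobian is at most $2^k$, and $\mathrm e^{\Delta_t}$ turns the factor $\mathrm e^{-D(U)}$ into $\mathrm e^{-D(y)}$. It remains to show, for each $j$, that

$$\int_{-1/2}^{1/2}u_j^{\alpha_j-1}\mathbf I_{\{u_j>0\}}\,\mathrm d\eta_j\leqslant Cy_j^{\alpha_j-1},\qquad\text{where } u_j=\frac{y_j-tb_j(1+\eta_j)}{1-t}.$$

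If $y_j\geqslant3tb_j$, this holds because $y_j/2\leqslant u_j\leqslant2y_j$. Otherwise the integral is at most

$$\frac1{tb_j}\int_0^{2y_j}r^{\alpha_j-1}\,\mathrm dr\leqslant\frac3{y_j}\frac{(2y_j)^{\alpha_j}}{\alpha_j}.$$

This proves inequality (3.9).

On $\mathscr A$ we have $D(U_s)\leqslant D(U)+2$, and so $\Delta_s\geqslant sD(U)-2\geqslant sD(U_s)-3$. Moreover $U_{s,j}\geqslant sb_j/2$. Inequality (3.9) then yields

$$\mathbf E[h(U_s)^2\mathbf I_{\mathscr A}]\leqslant C\int_{\{u\geqslant sb/2\}}h^2\mathrm e^{-sD}\,\mathrm d\mu\leqslant C\int_{\Omega_s}h^2\,\mathrm d\mu+C\mathrm e^{-\Lambda}\mathbf E[\phi^2].\tag{3.10}$$

For the second term of inequality (3.8), apply lemma 1 to the segment from $U$ to $b^\eta$. On $\mathscr A$, convexity gives $\Delta_t\geqslant-2$ for all $t\leqslant s$. Also $|b^\eta|\leqslant\frac32$ and, since $U\in G$, $|\delta_j|\leqslant5n$. By inequalities (3.2) and (3.3),

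$$I(t)\leqslant C\min\{n^3,(nt+1)/t^2\}\,\mathrm e^{\Delta_t}\qquad\text{on }\mathscr A.$$

Minkowski's inequality and inequality (3.9) with $g=V$ now give

$$\begin{aligned}\mathbf E[\{h(U_s)-h(U)\}^2\mathbf I_{\mathscr A}]&\leqslant C\mathscr E(\phi)\left[\int_0^s\min\{n^{3/2},(nt+1)^{1/2}/t\}\,\mathrm dt\right]^2\\&\leqslant C\{ns+(\log n)^2\}\mathscr E(\phi).\end{aligned}$$

Combine this with inequalities (3.7), (3.8) and (3.10). For $\Lambda$ sufficiently large, the term $C\mathrm e^{-\Lambda}\mathbf E[\phi^2]$ can be absorbed in the left-hand side. ∎

## 4. THE SPECTRAL GAP

### 4.1. *Segments of the Regular Set*

Write $\Omega=\Omega_\varepsilon$. If $u\in\Omega$, equation (3.1) shows that $\frac12\leqslant|u|\leqslant2$ for large $n$, and that $p=u/|u|$ satisfies $D(p)\leqslant\Lambda\sqrt n$. By convexity, $(1-1/\Lambda)p^*+p/\Lambda\in K$. Hence, by expression (3.5),

$$\varepsilon b_j/2\leqslant u_j\leqslant2\Lambda kb_j\qquad(u\in\Omega).\tag{4.1}$$

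Thus $\Omega$ is a compact convex subset of the open orthant, on which each coordinate varies by a factor of at most $C\sqrt n$. Its interior contains $u^\circ=(1-\varepsilon)p^*+\varepsilon b$, and $D(u^\circ)\leqslant1$.

Consider a segment $u_t=(1-t)u+tv$ with $u,v\in\Omega$, and put

$$\zeta(t)=\varepsilon+\min(t,1-t).$$

The coordinate $u_{t,j}$ is at least $\min(t,1-t)\max(u_j,v_j)$. By inequality (4.1), it is also at least $c\varepsilon\max(u_j,v_j)$. Therefore $|\delta_j|\leqslant C/\zeta(t)$. Since $u_{t,j}|\delta_j|\leqslant2$, $D(u_t)\leqslant\Lambda\sqrt n$ and $\zeta\geqslant\varepsilon$, inequality (3.4) gives

$$\zeta(t)\left\{\frac{\mathrm d}{\mathrm dt}h(u_t)\right\}^2\leqslant CnV(u_t).\tag{4.2}$$

We factorize $w(u_t)=w_+(u_t)W(t)$, where

$$w_+(u)=\prod_ju_j^{(\alpha_j-1)_+},\qquad W(t)=\prod_ju_{t,j}^{-\beta_j}.$$

The factor $w_+$ is log-concave. To control $W$, let

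$$S_0=\{j:v_j>4u_j\},\qquad S_1=\{j:u_j>4v_j\},\qquad\beta(S)=\sum_{j\in S}\beta_j.$$

The sets $S_0$ and $S_1$ are disjoint. Neither contains all the indices, because $|u|$ and $|v|$ lie in $[\frac12,2]$. Hence

$$\max\{\beta(S_0),\beta(S_1)\}\leqslant B,\qquad\beta(S_0)+\beta(S_1)\leqslant B+\min_j\beta_j.\tag{4.3}$$

Let $s\leqslant t$. If $j\notin S_0$, then $u_{t,j}/u_{s,j}\leqslant4$. If $j\in S_0$, this ratio equals $(t+o_j)/(s+o_j)$, where $o_j=u_j/(v_j-u_j)\geqslant c\varepsilon$. It follows that

$$\frac{W(s)}{W(t)}\leqslant C\left(\frac{t+\varepsilon}{s+\varepsilon}\right)^A\qquad(s\leqslant t)\tag{4.4}$$

for every $A\geqslant\beta(S_0)$. For the reversed segment, the same holds with $S_1$ in place of $S_0$.

### 4.2. *A One-dimensional Inequality*

For $A>0$, define

$$\Psi_A=\int_0^1(t+\varepsilon)^{-A}\,\mathrm dt.$$

This is of order $1$, $\log n$ or $n^{(A-1)/2}$ according to whether $A<1$, $A=1$ or $A>1$. The next lemma is a weighted Hardy inequality, of the type studied by Muckenhoupt (1972).

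*Lemma 3.* Let $0<r<1$, $A>0$ and $0\leqslant\lambda\leqslant1/\varepsilon$. On $[0,r]$, let $q=HW$, where $W$ is positive, continuous and satisfies inequality (4.4), and $H$ is positive, continuously differentiable and log-concave. Suppose that

$$\frac{H'(t)}{H(t)}\geqslant\lambda+\frac1{1-t}-\frac1t\qquad(0<t<r).\tag{4.5}$$

Then, for continuously differentiable $g$ and with $C$ depending also on $A$,

$$\int_0^r\{g-g(r)\}^2q\,\mathrm dt\leqslant C\left\{\frac{\log(2+\lambda)}{1+\lambda}+\frac{\Psi_A}{(1+\lambda)^A}\right\}\int_0^r\zeta g'^2q\,\mathrm dt.$$

*Proof.* The Cauchy–Schwarz inequality bounds $\{g(s)-g(r)\}^2$ by $\int_s^r(\zeta q)^{-1}\int_0^r\zeta g'^2q$. It therefore suffices to bound

$$\int_0^r\frac1{\zeta(t)}\int_0^t\frac{q(s)}{q(t)}\,\mathrm ds\,\mathrm dt.$$

By log-concavity and inequality (4.5), for $s\leqslant t$,

$$\frac{q(s)}{q(t)}\leqslant C\left(\frac{t+\varepsilon}{s+\varepsilon}\right)^A\exp\left\{-\left(\lambda+\frac1{1-t}\right)(t-s)\right\}.$$

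The integral over $t/2\leqslant s\leqslant t$ is at most $C\min\{t,1-t,(1+\lambda)^{-1}\}$. After division by $\zeta(t)$ and integration in $t$, this contributes at most $C\log(2+\lambda)/(1+\lambda)$.

For $s<t/2$, use $\exp[-t/\{2(1-t)\}]\leqslant2(1-t)$ and $(1-t)/\zeta(t)\leqslant2/(t+\varepsilon)$. The contribution of this range is then at most

$$C\Psi_A\int_0^1(t+\varepsilon)^{A-1}\mathrm e^{-\lambda t/2}\,\mathrm dt.$$

Since $\lambda\varepsilon\leqslant1$, we have $\mathrm e^{-\lambda t/2}\leqslant C\mathrm e^{-(1+\lambda)(t+\varepsilon)/2}$ on $[0,1]$. The last integral is thus at most $C(1+\lambda)^{-A}$. ∎

*Proposition 2.* For any segment in $\Omega$ and any real $\kappa$, let $q$ be the probability density on $[0,1]$ proportional to $\mathrm e^{\kappa t-D(u_t)}w(u_t)$. Then

$$\operatorname{var}_q\{h(u_t)\}\leqslant CT_n\int_0^1V(u_t)q(t)\,\mathrm dt.$$

*Proof.* Orient the segment so that $\beta(S_1)\leqslant\beta(S_0)$. If $B<1$, put $B_0=B_1=\max(B,\frac12)$. If $B\geqslant1$, put $B_0=B$ and $B_1=(B+\min_j\beta_j)/2$, and note that $B_1<B$ because $\min_j\beta_j<1$. In both cases, expression (4.3) gives $\beta(S_0)\leqslant B_0$ and $\beta(S_1)\leqslant B_1$.

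Write $q=HW$, with $H$ log-concave, and $g(t)=h(u_t)$. For $0\leqslant\lambda\leqslant1/\varepsilon$, let $r\in(0,1)$ maximize the log-concave function $t(1-t)\mathrm e^{-\lambda t}H(t)$.

On $[0,r]$, lemma 3 applies with parameters $\lambda$ and $B_0$. On $[r,1]$, after the reflection $t\mapsto1-t$, it applies to the weight $\mathrm e^{-\lambda t}q(t)$ with parameters $0$ and $B_1$. Removing the factor $\mathrm e^{-\lambda t}$ costs at most $\mathrm e^\lambda$. Adding the two inequalities and using inequality (4.2), we obtain

$$\operatorname{var}_q(g)\leqslant Cn\left\{\frac{\Psi_{B_0}}{(1+\lambda)^{B_0}}+\mathrm e^\lambda(1+\Psi_{B_1})\right\}\int_0^1V(u_t)q(t)\,\mathrm dt.$$

It remains to choose $\lambda$.

- If $B<1$, take $\lambda=0$. The expression in braces is bounded.
- If $B=1$, take $\lambda=\frac12\log\log n$. Since $B_1<1$, the expression is at most $C\log n/\log\log n$.
- If $B>1$, there is a $c>0$ with $1+\Psi_{B_1}\leqslant Cn^{(B-1)/2-2c}$. Take $\lambda=c\log n$. The expression is at most $Cn^{(B-1)/2}/(\log n)^B$.

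In each case the bound is $CT_n/n$. ∎

### 4.3. *Localization*

We pass from segments to $\Omega$ by the localization method of Lovász and Simonovits (1993), in the following form due to Fradelizi and Guédon (2004, theorems 1 and 2).

*Let $g_1$ be upper semicontinuous and $g_2$ continuous on a compact convex set. Consider the log-concave probability measures $\nu$ on this set with $\int g_1\,\mathrm d\nu\geqslant0$, and suppose that there is at least one. Then the supremum of $\int g_2\,\mathrm d\nu$ over these measures is attained at a point mass or at a measure with a log-affine density on a segment.*

*Proof of theorem 1(a).* Subtracting a constant from $\phi$ changes neither its variance nor $V$. We may thus assume that 0 is a median of $h$ under $\mu$ conditioned on $\Omega$. With the constant $C$ of proposition 2, define on $\Omega$

$$g_1=(\mathbf I_{\{h\leqslant0\}}-\tfrac12)\mathrm e^{-D}w,\qquad g_2=(h_+^2-2CT_nV)\mathrm e^{-D}w.$$

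These functions have the required regularity, and the uniform distribution on $\Omega$ satisfies the constraint.

A point mass that satisfies the constraint is located where $h\leqslant0$, and there $g_2\leqslant0$. If a log-affine measure $\nu$ on a segment satisfies the constraint, then $h_+$ vanishes with probability at least $\frac12$ under the corresponding density $q$ of proposition 2. In that case

$$\mathbf E_q[h_+^2]\leqslant2\operatorname{var}_q(h_+)\leqslant2\operatorname{var}_q(h),$$

and proposition 2 gives $\int g_2\,\mathrm d\nu\leqslant0$. We conclude that $\int_\Omega g_2(u)\,\mathrm du\leqslant0$.

The same argument applies to $-\phi$, and hence $\int_\Omega h^2\,\mathrm d\mu\leqslant CT_n\mathscr E(\phi)$. Proposition 1 with $s=\varepsilon$ now gives

$$\operatorname{var}(\phi)\leqslant\mathbf E[\phi^2]\leqslant CT_n\mathscr E(\phi).\qquad∎$$

## 5. ARBITRARY STARTING VALUES

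The usual bound in terms of the gap involves the smallest posterior probability of an allocation, which has no lower bound uniform in the data. We use instead the idea of the spectral profile (Goel *et al.*, 2006), namely that very concentrated distributions spread faster than the gap indicates.

### 5.1. *Regions of Low Likelihood*

Put $A=\max(B,1)$ and

$$\tau(\lambda)=n\Psi_A\lambda^{-A}+n\lambda^{-1}\log n+(\log n)^2.$$

*Proposition 3.* For $\lambda\geqslant2(k+\alpha_0+1)$ and every $\phi$,

$$\mathbf E[\phi^2]\leqslant C\sup_{D(u)\leqslant\lambda}h(u)^2+C\tau(\lambda)\mathscr E(\phi).$$

*Proof.* If $\lambda\geqslant\Lambda\sqrt n$, this is proposition 1 with $s=\Lambda/\lambda$. Otherwise take $s=\varepsilon$ in that proposition. Its error term is at most $C\tau(\lambda)\mathscr E(\phi)$, so only $\int_\Omega h^2\,\mathrm d\mu$ needs to be bounded.

Use polar coordinates about $u^\circ$. On the segment $u_t=(1-t)u+tu^\circ$ from a boundary point $u$ of $\Omega$, the measure $\mu$ has a density proportional to $q=HW$, where

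$$H(t)=(1-t)^{k-1}\mathrm e^{-D(u_t)}w_+(u_t).$$

If $D(u)\leqslant\lambda$, the whole segment lies in $\{D\leqslant\lambda\}$. If not, there is an $r\in(0,1)$ such that $D(u_t)\geqslant\lambda$ on $[0,r]$ and $D(u_t)\leqslant\lambda$ on $[r,1]$.

For $t\leqslant r$, convexity and $D(u^\circ)\leqslant1$ give $-\mathrm dD(u_t)/\mathrm dt\geqslant(\lambda-1)/(1-t)$. Also $\mathrm d\log u_{t,j}/\mathrm dt\geqslant-1/(1-t)$. Therefore

$$\frac{H'(t)}{H(t)}\geqslant\frac{\lambda-k-\alpha_0}{1-t}\geqslant\frac\lambda2+\frac1{1-t}.$$

Lemma 3 applies with parameters $\lambda/(2\Lambda)\leqslant1/\varepsilon$ and $A$. Together with inequality (4.2), it shows that

$$\int_0^1h(u_t)^2q\,\mathrm dt\leqslant2\sup_{D\leqslant\lambda}h^2\int_0^1q\,\mathrm dt+C\tau(\lambda)\int_0^1V(u_t)q\,\mathrm dt.$$

Integration over the directions completes the proof. ∎

### 5.2. *Proof of Theorem 1(b)*

Let $f(z|x)$ be the posterior probability of $z$, let $\mathbf E_\alpha$ denote prior expectation, and put $a=\alpha_0+k$. For $p$ in the simplex and $N=N(z)$,

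$$\frac{f(z|p)}{f(z|x)}=\frac{\prod_jp_j^{N_j}}{\mathbf E_\alpha[\prod_jp_j^{N_j}]}\,\frac{\mathbf E_\alpha[L]}{L(p)}.$$

The second ratio is at most $\mathrm e^{D(p)}$. Multiply both terms of the first ratio by the multinomial coefficient. The numerator is then at most 1, and the denominator is

$$\frac{n!\,\Gamma(\alpha_0)}{\Gamma(n+\alpha_0)}\prod_j\frac{\Gamma(\alpha_j+N_j)}{\Gamma(\alpha_j)N_j!}\geqslant cn^{1-\alpha_0}(1+n)^{-k}\geqslant n^{-a}.$$

By equation (3.1), it follows that

$$f(z|u)/f(z|x)\leqslant n^a\mathrm e^{D(u)}.\tag{5.1}$$

In particular, $h\leqslant n^a\mathrm e^D$ whenever $\phi\geqslant0$ and $\mathbf E[\phi]=1$.

Suppose first that $\min_jp_j^{(0)}\geqslant n^{-2}$. Then $p^{(0)}\geqslant n^{-2}p^*$ coordinatewise, so that $D(p^{(0)})\leqslant2n\log n$. Let $\phi_m=P^m\phi_0$ be the density of $z^{(m)}$ with respect to $f(\cdot|x)$, and put $y_m=\log\mathbf E[\phi_m^2]$. Inequality (5.1) gives $y_0\leqslant3n\log n$. Since $P^2\leqslant P$ as operators,

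$$\mathbf E[\phi_{m+1}^2]\leqslant\mathbf E[\phi_m^2]-\mathscr E(\phi_m).$$

As long as $y_m\geqslant8a\log n$, apply proposition 3 to $\phi_m$ with $\lambda=y_m/4$. The first term on its right-hand side is at most

$$Cn^{2a}\mathrm e^{y_m/2}\leqslant C\mathrm e^{3y_m/4}\leqslant\tfrac12\mathrm e^{y_m}.$$

Hence $\mathscr E(\phi_m)\geqslant c\,\mathrm e^{y_m}/\tau(y_m)$, and

$$y_{m+1}\leqslant y_m-c/\tau(y_m).$$

As $\tau$ is decreasing, the sequence spends at most $1+CY\tau(Y)$ steps in an interval $[Y,2Y)$ with $Y\geqslant8a\log n$. We sum over the $O(\log n)$ values $Y=2^l\,8a\log n$, $l\geqslant0$, that do not exceed $3n\log n$.

- The first term of $\tau$ contributes at most $CT_n\log n$ if $B>1$, and at most $Cn(\log n)^2$ otherwise.
- The other two terms contribute at most $Cn(\log n)^3$.

Thus $y_{m_1}\leqslant8a\log n$ for some $m_1\leqslant C\{T_n\log n+n(\log n)^3\}$.

By theorem 1(a), we can choose $c$ so that $\sigma=\exp(-c/T_n)\geqslant\max(\rho,\frac34)$. For $m\geqslant m_1$,

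$$\mathbf E|\phi_m-1|\leqslant n^{4a}\sigma^{m-m_1}.$$

Since the left-hand side never exceeds 2, it is at most $2\sigma^{m-m_2}$ for all $m$, where $m_2=m_1+CT_n\log n$.

For a general starting value, let $J$ be the first index $l\geqslant1$ with $\min_jp_j^{(l)}\geqslant n^{-2}$. Given any $z$, the variable $p_j$ is stochastically larger than a $\mathrm{Be}(\alpha_j,\alpha_0-\alpha_j+n)$ variable. The latter, multiplied by $n$, has a gamma limit. Hence $\Pr(J>l)\leqslant2^{-l}$ for large $n$, and the expectation of $\sigma^{-J}$ is bounded by a constant.

By the strong Markov property, the $L_1$-distance between the distribution of $z^{(m)}$ and $f(\cdot|x)$ is at most the expectation of $2\sigma^{m-J-m_2}$, and so at most $C\sigma^{m-m_2}$. The duality principle of Diebolt and Robert (1994) transfers this bound to $p^{(m+1)}$, because step (b) of algorithm (2.1) cannot increase the distance. The remaining constant is absorbed in $m_0$. ∎

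## 6. SLOW SAMPLES

We now prove theorem 2. If $L$ is constant, the conditional mean of $p_1^{(1)}$ given $p^{(0)}$ is $(\alpha_1+np_1^{(0)})/(\alpha_0+n)$. Therefore $1-\rho\leqslant\alpha_0/(\alpha_0+n)$, as in Diaconis *et al.* (2008). This settles the case $B<1$: take all $x_i=0$ for part (a), and identical components for part (b).

### 6.1. *A Bottleneck*

Assume that $B\geqslant1$. Discard one index at which $\beta_j$ is smallest, and label the remaining indices with $\beta_j>0$ as $1,\ldots,d$. Then $2\leqslant d<k$ and $\sum_{j\leqslant d}\alpha_j=d-B$. Put

$$t=p_1+\ldots+p_d,\qquad y=(p_2-p_1,\ldots,p_d-p_1),\qquad\Psi=\Psi_B.$$

We shall use the likelihood to keep $y$ close to 0. Along the resulting tube, the prior creates a mode near $t=0$, and a weak trend in the likelihood creates a second mode.

*Proposition 4.* Let $M\geqslant1$ be a constant and let $\log\Psi\leqslant\lambda\leqslant M\log\Psi$. Suppose that, after multiplication by a positive number, the likelihood satisfies

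$$M^{-1}\mathrm e^{R(t)-Mn\|y\|^2}\leqslant L(p)\leqslant M\mathrm e^{R(t)-n\|y\|^2/M},\tag{6.1}$$

where $|R(t)|\leqslant M\lambda t$ on $[0,1]$ and $R(t)\geqslant\log\Psi$ on $[\frac12,\frac34]$. Then $1-\rho\leqslant C/T_n$, with $C$ depending also on $M$.

*Proof.* Under the prior, $t\sim\mathrm{Be}(d-B,\alpha')$ with $\alpha'=\sum_{j>d}\alpha_j$. Moreover $y=tY$, where $Y$ is independent of $t$ and has a density on $\mathbb R^{d-1}$ that is continuous and positive near 0. For $t\geqslant\varepsilon$ and $\kappa\in\{M,1/M\}$, the prior expectation of $\exp(-\kappa nt^2\|Y\|^2)$ over $Y$ is therefore of order $(t\sqrt n)^{-(d-1)}$.

Hence the posterior density of $t$ can be written as $q/Z$, with $Z$ a normalizing constant and

$$q(t)\asymp t^{-B}(1-t)^{\alpha'-1}\mathrm e^{R(t)}\qquad(\varepsilon\leqslant t<1).$$

For large $n$, we have $\varepsilon<1/\lambda<\frac14$ and

$$\int_\varepsilon^{1/\lambda}q\,\mathrm dt\geqslant c\int_\varepsilon^{1/\lambda}t^{-B}\,\mathrm dt\geqslant c\Psi,\qquad\int_{1/2}^{3/4}q\,\mathrm dt\geqslant c\Psi.$$

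Let $g(t)$ equal 0 for $t\leqslant1/\lambda$, equal 1 for $t\geqslant2/\lambda$, and be linear in between. Any constant differs from $g$ by at least $\frac12$ on one of the two intervals above. Thus $\operatorname{var}(g)\geqslant c\Psi/Z$.

Given $z$, the variable $t$ has a beta distribution whose parameters add up to $n+\alpha_0$. We use the classical Poincaré inequality for $\mathrm{Be}(a_1,a_2)$, which follows from the expansion in Jacobi polynomials: the variance of $g(t)$ is at most the expectation of $t(1-t)g'(t)^2/(a_1+a_2)$. It gives

$$\mathbf E[\operatorname{var}(g|z)]\leqslant\frac{\lambda^2}{nZ}\int_{1/\lambda}^{2/\lambda}t\,q(t)\,\mathrm dt\leqslant\frac{C\lambda^B}{nZ}.$$

By equation (2.2), $1-\rho\leqslant C\lambda^B/(n\Psi)$. Finally, $n\Psi/(\log\Psi)^B\asymp T_n$ both for $B=1$ and for $B>1$. ∎

### 6.2. *Normal Components*

For $f_j$ the density of $\mathscr N(e_j,I_k)$, the vector $(f_1(x_i),\ldots,f_k(x_i))$ is proportional to $(\mathrm e^{x_{i1}},\ldots,\mathrm e^{x_{ik}})$. Every linear form with positive coefficients therefore arises from an observation, up to a constant factor. On the simplex, the functions

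$$1\pm(p_j-p_1)/2\quad(2\leqslant j\leqslant d),\qquad1+t,\qquad1$$

are such forms. Use each of the first $2(d-1)$ forms $n'=\lfloor n/(4d)\rfloor$ times, the form $1+t$ exactly $\lambda=\lceil3\log\Psi\rceil$ times, and the constant form for the remaining observations. Then

$$L(p)\propto(1+t)^\lambda\prod_{j=2}^d\{1-(p_j-p_1)^2/4\}^{n'}.$$

Condition (6.1) holds with $R(t)=\lambda\log(1+t)$. Since $3\log\frac32>1$, proposition 4 applies and proves theorem 2(a).

### 6.3. *Samples from the Model*

Let $\lambda=\lceil20\log\Psi\rceil$. Consider a sample space of $2d$ points, with probabilities

$$\frac{1\pm(p_j-p_1)/2}{4(d-1)}\quad(2\leqslant j\leqslant d),\qquad\frac{\lambda(1+t)}n,\qquad\frac12-\frac{\lambda(1+t)}n.$$

For large $n$ these are positive and affine in $p$, and they add up to 1. They thus define a mixture of $k$ known distributions. Draw the sample with true weights such that $y=0$ and $t=\frac12$. Denote the observed counts by $n_{j\pm}$, $n_*$ and $n_0$, in the order above.

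By Chebyshev's inequality, with probability at least $\frac34$ all the $n_{j\pm}$ are within $C\sqrt n$ of $\bar n=n/\{4(d-1)\}$. Their contribution to the log-likelihood is then, up to an additive constant,

$$\bar n\sum_{j=2}^d\log\{1-(p_j-p_1)^2/4\}+O(\sqrt n\,\|y\|).$$

This lies between $-C-Cn\|y\|^2$ and $C-cn\|y\|^2$. Hence condition (6.1) holds with

$$R(t)=n_*\log(1+t)+n_0\log\{1-2\lambda t/(n-2\lambda)\}.$$

Since $\lambda\to\infty$ and $\lambda/n\to0$, we have $n_*/\lambda\to\frac32$ and $n_0/n\to\frac12$ in probability. Thus $R/\lambda$ and its derivative converge in probability, uniformly on $[0,1]$, to $\frac32\log(1+t)-t$ and its derivative. The limit is concave and exceeds $0.08$ at $t=\frac12$ and at $t=\frac34$.

Consequently, with probability tending to 1, $|R(t)|\leqslant\lambda t$ on $[0,1]$ and $R(t)\geqslant\lambda/20\geqslant\log\Psi$ on $[\frac12,\frac34]$. For large $n$, all the conditions of proposition 4 hold with probability at least $\frac12$. This proves theorem 2(b). ∎

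## 7. CONCLUSION

For a fixed number of known components and any Dirichlet prior, data augmentation converges in polynomially many steps on every sample, and its worst-case relaxation time has order $T_n$. The guarantee depends on the prior through $B$. It is linear in $n$ exactly when $B<1$, a condition that the prior $\mathscr D(\frac12,\ldots,\frac12)$ already violates for three components.

Three questions are left open. First, the mixing time from the worst starting value is determined only up to logarithmic factors, and we do not know whether $m_0$ can be taken of order $T_n$. Secondly, we have not tracked the dependence of the constants on $k$ and $\alpha$. Thirdly, for unknown components, corollary 1 isolates the cost of the weights but does not bound $\rho_\gamma$, which has to be studied for each model.

## REFERENCES

Ascolani, F., Manildo, P. and Zanella, G. (2025) A fast non-reversible sampler for Bayesian mixture models. *Preprint arXiv:2510.03226.*

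Diaconis, P., Khare, K. and Saloff-Coste, L. (2008) Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*, **23**, 151–178.

Diaconis, P. and Stroock, D. (1991) Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, **1**, 36–61.

Diebolt, J. and Robert, C. P. (1994) Estimation of finite mixture distributions through Bayesian sampling. *J. R. Statist. Soc.* B, **56**, 363–375.

Fradelizi, M. and Guédon, O. (2004) The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, **31**, 327–335.

Goel, S., Montenegro, R. and Tetali, P. (2006) Mixing time bounds via the spectral profile. *Electron. J. Probab.*, **11**, 1–26.

Hobert, J. P., Roy, V. and Robert, C. P. (2011) Improving the convergence properties of the data augmentation algorithm with an application to Bayesian mixture modeling. *Statist. Sci.*, **26**, 332–351.

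Jonasson, J. (2026) The mixing time of mean-field Gibbs–Ornstein–Uhlenbeck processes. *Preprint arXiv:2610.08103.*

Kamatani, K. (2011) Weak consistency of Markov chain Monte Carlo methods. *Preprint arXiv:1103.5679.*

Khare, K. and Zhou, H. (2009) Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.*, **19**, 737–777.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026) Posterior sampling in Gaussian mixture models beyond the clusterability threshold. *Preprint arXiv:2612.29319.*

Liu, J. S., Wong, W. H. and Kong, A. (1994) Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27–40.

Lovász, L. and Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, **4**, 359–412.

Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2019) Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. *Preprint arXiv:1912.05153.*

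Muckenhoupt, B. (1972) Hardy's inequality with weights. *Stud. Math.*, **44**, 31–38.

Rosenthal, J. S. (1993) Rates of convergence for data augmentation on finite sample spaces. *Ann. Appl. Probab.*, **3**, 819–839.

Rousseau, J. and Mengersen, K. (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc.* B, **73**, 689–710.

Tanner, M. A. and Wong, W. H. (1987) The calculation of posterior distributions by data augmentation (with discussion). *J. Am. Statist. Ass.*, **82**, 528–550.

Tosh, C. and Dasgupta, S. (2014) Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proc. 31st Int. Conf. Machine Learning*, pp. 1467–1475.
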